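# On the Divergence of Model Capacity under Arbitrarily Small Task Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Raghavan argued that small differences between successive tasks accumulate until a neural network becomes unusable. We determine how far this accumulation can go. Consider tasks that share $n\ge d+4$ generic inputs in $\mathbb R^d$ and whose labels all stay within $\varepsilon$ of one fixed vector. We prove that, for every $\varepsilon>0$, such tasks can steer gradient training from almost any regular interpolating network arbitrarily close to any other in the same connected component. For fully connected networks with a wide last layer, this includes every interpolant with linearly independent features, so forgetting is unbounded. The result holds at every depth and width, for feed-forward, residual, convolutional, graph and recurrent networks with tanh, sigmoid or SiLU units. It survives exact replay of stored examples and every analytic preconditioner fixed in advance. We also find the rate of accumulation under periodic drift and prove a dichotomy for random drift. The main step shows that a moving network, observed at one generic input, has algebraically independent hidden units.

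## 1 Introduction

A neural network trained on one task after another tends to lose what it learned earlier. Continual learning (CL) usually attributes this to conflict between tasks, and counters it by replaying old examples or penalizing changes of the weights.

Chakraborty and Raghavan [1] proposed a more pessimistic view. They measure effective capacity by the forgetting cost, so that larger values are worse. They claim that it diverges whenever tasks keep changing, however slightly, and that the architecture, the optimizer, replay and regularization do not alter this. Their analysis assumes positive lower bounds on the gradients involved and bounds a cost summed over tasks. It leaves open whether small changes can really carry a network far from a good solution.

We answer this question in a setting that is very unfavorable to the claim. The inputs never change. The labels move slowly, stay in an arbitrarily small ball, and return to their initial values. Stored examples are fitted exactly after every task. A network that ignored the drift would forget nothing and would have loss below $\varepsilon^2$ on every task.

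We make two contributions. First, we show that such drift can nevertheless move the weights essentially anywhere among the solutions (Theorem 1 and Corollary 1). The number of examples needed is $d+4$, regardless of the number $P$ of weights, and in general $d$ do not suffice. Second, we treat drift that is chosen without knowledge of the weights, both periodic (Theorem 2) and random (Theorem 3). Four case studies verify the hypotheses for standard architectures.

## 2 Related Works

Much of the theory of forgetting concerns linear or kernel models [2, 3]. Evron et al. [2] showed that slowly rotating *inputs* can cause catastrophic forgetting in linear regression. The effect studied here is absent from those models (Example 1). Recent nonlinear work includes [4] on homogeneous networks and [5] on the role of the architecture.

It is known that Lie brackets govern the path dependence of such updates. In robotics, this is the non-repeatability of pseudoinverse control [6], which is the mechanism behind Theorem 2. Li et al. [7] relate commuting gradient fields to mirror descent, and Kwapong [8] proposes the bracket as a warning signal for forgetting. Label noise is known to move the weights along the set of interpolants [9], and labels have been used to steer a learner in machine teaching [10].

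The closest works are Marcotte, Gribonval and Peyré [11] and Zhao, Luo and Zhang [12]. They study conservation laws and invariant manifolds through the Lie algebra generated by the gradients at *all* inputs. We have only $d+4$ inputs, whose gradients span at most $d+4$ of the $P$ dimensions, so the other directions must come from brackets. A generic pair of vector fields is bracket generating [13], but that says nothing about the particular fields of a network. Linear and ReLU networks, for instance, have conserved quantities [11]. We know of no earlier full-rank theorem for deep networks on a fixed small training set.

Our proof borrows three ideas: linearization along an auxiliary trajectory, as in Coron's return method [14]; the Kolchin–Ostrowski criterion for independence of exponentials [15]; and Fefferman's use of the poles of the activation to identify weights [16].

## 3 Effective Model Capacity under Task Drift

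**Networks:** Hidden units are arranged in layers $1,\dots,L$ and numbered layer by layer. For $x\in\mathbb R^d$ write $\tilde x=(x,1)$. Unit $v$ has preactivation
$$z_v=u_v\cdot\tilde x+\sum_j W_{vj}\,\sigma(z_j),$$
where $j$ runs over the units of earlier layers. The coefficients $u_v,W_{vj}$ are linear functions of a parameter vector $\varphi$, which allows sparsity and weight sharing.

For a fixed matrix $\Pi$, the features and the output are
$$h_\varphi(x)=\Pi\,(\sigma(z_v))_v\in\mathbb R^m,\qquad f_w(x)=a\cdot h_\varphi(x),\qquad w=(\varphi,a)\in\mathbb R^P .$$
We treat the output as a further unit $o$, with $z_o=f_w$, $u_o=0$ and $W_{oj}=(\Pi^\top a)_j$. Let $W^\ell$ be the weight matrix from layer $\ell-1$ to layer $\ell$, where layer $0$ is $x$.

**Definition 1 (Admissible network).** A network is admissible if its coefficients determine $w$, the columns of $\Pi$ belonging to layer $L$ are nonzero, and:

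1. $\sigma(z)=p_0(z)+p_1(z)/(1+e^{cz})$ for real polynomials $p_0$ and $p_1\ne0$ and a real $c\neq0$.
2. For every $\ell$ and every nonzero integer vector $q$, the linear map $\varphi\mapsto q^\top W^\ell$ has rank at least two.
3. For $\ell\ge2$, each column of $W^\ell$ is a linear function of $\varphi$ of rank at least two.

Condition 1 covers tanh, the sigmoid and SiLU. All networks below are admissible.

**Tasks:** Earlier tasks have left a finite set of old examples with distinct inputs. The forgetting cost $J(w)$ is the mean squared error on them. A subset $R$, possibly empty, is stored for replay. The new tasks share inputs $X=(x_1,\dots,x_n)$, and task $k$ has labels $y_k\in\mathbb R^n$. Put $N=|R|+n$, and let $A(w)$ be the $N\times P$ Jacobian of the outputs on $R$ and $X$.

Let $\Omega$ be the open set of $\varphi$ for which the features of the replayed inputs are linearly independent and their span contains no layer-$L$ column of $\Pi$. The second condition says that replay does not pin down the output weight of any single unit. Define the analytic manifolds
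$$\mathcal M=\{w:\varphi\in\Omega,\ f_w\text{ fits }R\},\qquad \mathcal M_X=\{w\in\mathcal M:\operatorname{rank}A(w)=N\},$$
$$\mathcal I_y=\{w\in\mathcal M_X:f_w(X)=y\}.$$
We call the points of $\mathcal I_y$ *regular interpolants*.

**Optimizers:** A *preconditioner* is a real-analytic map $Q$ from $\mathbb R^P$ to the symmetric positive definite matrices. It may depend on the old examples, but not on $X$. Examples are the identity, layerwise learning rates, and the inverse of a damped Fisher matrix of the old examples, as in elastic weight consolidation [17].

**Definition 2 (Learner).** A learner with preconditioner $Q$ maps weights $w$ and new labels $y'$ to weights $w^+$. When $w\in\mathcal M_X$ and $r=|y'-f_w(X)|$ is small, we require that $w^+$ fits both $R$ and $(X,y')$, and that
$$|w^+-w|=O(r),\qquad \operatorname{dist}\big(w^+-w,\ \operatorname{range}Q(w)A(w)^\top\big)=O(r^2).$$
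The smallness threshold and the constants are uniform on compact subsets of $\mathcal M_X$.

**Definition 3 (Capacity under drift).** An $(\varepsilon,\delta)$-drift around $y$ is a sequence $y_0,\dots,y_K$ with
$$y_0=y_K=y,\qquad |y_k-y|<\varepsilon,\qquad |y_{k+1}-y_k|\le\delta .$$
From $w_0\in\mathcal I_y$, the learner produces $w_1,\dots,w_K$. We set $\operatorname{Cap}_{\varepsilon,\delta}(w_0)=\sup J(w_K)$, the supremum being over all such drifts.

**Example 1.** Freeze the features and train only $a$, by gradient flow. Then $a_{k+1}-a_k$ is a fixed linear function of $y_{k+1}-y_k$. The sum telescopes, so every drift ends where it began and $\operatorname{Cap}_{\varepsilon,\delta}(w_0)=J(w_0)$. The same holds for a network linearized at initialization.

**Connecting task changes and weight changes:** Let $Y_i(w)$ be the column of $QA^\top(AQA^\top)^{-1}$ belonging to $x_i$. Moving along $Y_i$ raises the output at $x_i$ at unit speed and fixes the other $N-1$ outputs.

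**Lemma 1 (First difference).** *Every learner satisfies*
$$w^+-w=\sum_{i=1}^n\big(y'_i-f_w(x_i)\big)Y_i(w)+O(r^2).\tag{FD}$$
*The following are learners:*

- *$Q$-preconditioned gradient flow on the squared loss of the $N$ examples, run to convergence;*
- *the corresponding gradient descent, with step $1/\lambda_{\max}(AQA^\top)$ computed at the start of the task;*
- *the rule that moves to a nearest interpolant in the norm given by $Q(w)^{-1}$.*

**The proof is in Appendix B.**

## 4 Analysis

### 4.1 Theoretical Analysis

We first describe where drift can take the weights, and then draw the consequences for capacity.

**Theorem 1.** *Fix an admissible network, a replay set and a preconditioner $Q$, and let $n\ge d+4$. For Lebesgue-almost every $X$ there is a closed set $\Sigma\subset\mathcal M$, of measure zero in $\mathcal M$ and in every $\mathcal I_y$, with the following property.*

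*Let $y\in\mathbb R^n$, and let $w_0,w_*\notin\Sigma$ lie in the same connected component of $\mathcal I_y$. For every learner with preconditioner $Q$ and every $\varepsilon>0$ there is a constant $C$ such that, for all small $\delta$, some $(\varepsilon,\delta)$-drift around $y$ gives*
$$K\le C/\delta,\qquad |w_K-w_*|\le C\delta .$$

**The proof is in Appendices C–E.**

The idea is to let time play the role of data. One example, the *driver*, moves the weights along a curve. A direction that drift cannot generate would give a perturbation of this curve that is invisible at a second example, the *probe*. The curve does not depend on the probe. For a generic probe, the exponentials of the preactivations are therefore algebraically independent over all the functions that describe the curve. Their poles then reveal every perturbed weight between units, and $d+1$ probes reveal the input weights too.

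The hypotheses on $X$ cannot be dropped. Take a fully connected network under plain gradient flow without replay. Its first-layer weights move in the span of the $\tilde x_i$, so $n\ge d+1$ is necessary. Special inputs also create conserved quantities. If the $\tilde x_i$ are orthonormal, each unit of a one-hidden-layer tanh network conserves $a_v^2-\sum_i\sinh^2 z_v(x_i)$.

**(I) Capacity diverges for every positive amplitude:** With a wide last layer, the restriction to a component becomes harmless.

**Corollary 1.** *Take a fully connected network with biases, whose features are its last hidden layer. Suppose that $d$ and all widths are at least two, and that $m\ge N+1$. Let $X$ be as in Theorem 1, and let $w_0\in\mathcal I_y\setminus\Sigma$ have linearly independent features on the $N$ inputs. Then, for all $\varepsilon,\delta>0$:*

1. *The endpoints of $(\varepsilon,\delta)$-drifts approach every interpolant whose features on the $N$ inputs are linearly independent.*
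2. *If $m\ge N+b$, the predictions at any $b$ further distinct inputs can be brought arbitrarily close to any prescribed values.*
3. *If some old input is neither replayed nor in $X$, then $\operatorname{Cap}_{\varepsilon,\delta}(w_0)=\infty$.*

**The proof is in Appendix E.**

Thus no finite amount of extra width restores the behavior of Example 1.

**(II) Periodic drift accumulates at the fastest possible order:** The drift in Theorem 1 is designed for $w_0$. A fixed loop already causes steady change.

**Theorem 2.** *Let $X$ be as in Theorem 1. For almost every $\alpha,\beta\in\mathbb R^n$, $w_0\in\mathcal M_X$ and $x\in\mathbb R^d$, there is $\kappa\ne0$ with the following property. Put $y=f_{w_0}(X)$. Let the labels travel around the parallelogram $y,\ y+\varepsilon\alpha,\ y+\varepsilon\alpha+\varepsilon\beta,\ y+\varepsilon\beta$, using $\lceil1/\varepsilon\rceil$ equal steps per side. For small $\tau$ and $\varepsilon$, after $\lfloor\tau/\varepsilon^2\rfloor$ rounds,*
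$$f_{w_K}(x)-f_{w_0}(x)=\kappa\tau+O(\tau^2+\varepsilon).$$
*Conversely, every $(\varepsilon,\delta)$-drift of length $\Lambda=\sum_k|y_{k+1}-y_k|$ has $|w_K-w_0|=O(\varepsilon\Lambda)$, provided $\varepsilon$ and $\varepsilon\Lambda$ are small.*

**The proof is in Appendix F.**

**(III) Random drift admits no generic balance point:** Let $B$ be the open ball of radius $\varepsilon$ around $y$. Let $y_k\in B$ be random. Assume that, given the past, $y_{k+1}$ has a density bounded below by a fixed positive constant on $\{y'\in B:|y'-y_k|<\delta\}$. Assume also that the learner is measurable and that each $w_k$ fits $R$ and task $k$.

**Theorem 3.** *Let $X$ be as in Theorem 1, and let $\mathcal T$ be a connected component of $\{w\in\mathcal M_X:f_w(X)\in B\}$. Almost surely, one of the following holds:*

1. *Every point of $\mathcal T$ is a limit point of $(w_k)$.*
2. *The sequence visits each compact subset of $\mathcal T\setminus\Sigma$ only finitely often.*

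**The proof is in Appendix F.**

For the component containing the interpolants of Corollary 1, the first case gives unbounded loss at every old input outside $R$ and $X$. In the second case the weights abandon every compact region of generic solutions in $\mathcal T$. In neither case do they keep fluctuating near one such solution.

### 4.2 Case Studies

We check conditions 2 and 3 of Definition 1. All widths, channel counts and feature dimensions are at least two.

**Case Study 1: Feed-forward and residual networks.** Each $W^\ell$ is a free matrix, so $q^\top W^\ell$ and each column range over a whole space of dimension at least two. Residual layers $h^\ell=h^{\ell-1}+\sigma(W^\ell h^{\ell-1}+b^\ell)$ only add skip connections with shared weights.

**Case Study 2: Convolutional networks.** Take stride one and no padding, and flatten or average-pool the last layer. If $q$ is nonzero on an output channel, then $q^\top W^\ell$ depends on that channel's filter through convolution with a nonzero finite sequence. This dependence is injective. Each unit below the last layer feeds two output channels through distinct parameters.

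**Case Study 3: Graph networks.** Fix a graph, and let the input consist of the node features. Take layers $z_p=Sh_p+T\sum_{p'\sim p}h_{p'}+b$. Varying $S$ alone gives both conditions, as in Case Study 1.

**Case Study 4: Recurrent networks.** Unroll $z^\ell=W\sigma(z^{\ell-1})+Ux^{(\ell)}+b$ from a zero hidden state. Then $W^1$ consists of $U$ and zeros, and $W^\ell=W$ for $\ell\ge2$. Both $U$ and $W$ are free matrices.

## 5 Discussion and Limitations

The results separate two kinds of regularization. Staying close to the *previous* weights, subject to fitting the task, only changes $Q$, and no analytic choice made in advance prevents steering. A penalty toward a *fixed* anchor, as in [18], behaves differently. Near a nondegenerate local minimum of the penalized loss, the implicit function theorem makes the minimizer a function of the labels. A small closed drift then returns it to its start. So the claim of [1] holds for a broad class of learners, but under bounded drift it does not hold for all.

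We do not estimate the constant $C$ in Theorem 1. It depends on the network, the endpoints and $\varepsilon$, and it may be very large. Theorem 3 does not decide which alternative occurs. We assume a scalar output and training to convergence. ReLU units, attention, normalization layers and preconditioners computed from the current inputs are not covered.

## 6 Conclusion

For smooth networks of any depth, arbitrarily small changes in the labels of $d+4$ examples can move the weights throughout a component of the solution set. Exact replay protects the stored examples, but in a wide network it guarantees nothing at any other input. A bound on forgetting over an unlimited horizon must therefore use more than the closeness of the tasks.

## Appendix A: Preliminaries

For a Lie algebra $\mathfrak g$ of vector fields, write $\mathfrak g(w)=\{Z(w):Z\in\mathfrak g\}$. We use three standard facts; see [19] for the last two.

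**(F1)** A nonzero analytic function on a connected manifold has a null zero set. On a compact interval it has finitely many zeros.

**(F2)** Let $G,Z$ be analytic vector fields. Let $w(s)$ be the integral curve of $G$ from $w$, and let $\Phi(s)$ be the differential at $w$ of the time-$s$ flow. Then $\Phi(s)^{-1}Z(w(s))$ is analytic in $s$, and its $r$-th derivative at $0$ is $(\operatorname{ad}_G^rZ)(w)$. Consequently, for a Lie algebra $\mathfrak g$ of analytic fields, $\dim\mathfrak g(w)$ is constant along the integral curves of its members.

**(F3) Chow–Rashevskii theorem.** Suppose smooth fields on a connected manifold generate a Lie algebra that spans every tangent space. Then any two points are joined by a finite concatenation of integral curves of these fields and their negatives.

Let $A_R$ be the Jacobian of the outputs on $R$. On $\Omega\times\mathbb R^m$ define
$$Q_R=Q-QA_R^\top(A_RQA_R^\top)^{-1}A_RQ,\qquad G_x=Q_R\nabla_w f_w(x),\qquad G_i=G_{x_i}.$$
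The matrix $Q_R$ is analytic, symmetric and positive semidefinite. At $w\in\mathcal M$ its range is $\ker A_R=T_w\mathcal M$. It does not depend on $X$.

On $\mathcal M_X$, both $(G_i)$ and $(Y_i)$ are bases of $\operatorname{range}(QA^\top)\cap\ker A_R$. The Lie algebras they generate therefore have the same values at each point. Let $\mathfrak g$ be generated by $G_1,\dots,G_n$, and define the closed set
$$\Sigma=\{w\in\mathcal M:\mathfrak g(w)\ne T_w\mathcal M\}.$$
By (F2), it is invariant under the flows of the $G_i$ and, within $\mathcal M_X$, of the $Y_i$.

We regard the coefficients of the network as linear forms on $\mathbb R^P$, and write $W_{vj}(V)$ for the value at a vector $V$. The definition of $\Omega$ gives:

**(T)** No nonzero linear form in $\varphi$ vanishes identically on $T_w\mathcal M$. Neither does $W_{oj}$ for $j$ in layer $L$.

Indeed, any change of $\varphi$ can be compensated on $R$ by a change of $a$. Also, $a$ can move freely in the orthogonal complement of the replayed features.

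Call $w$ *nondegenerate* if it satisfies both of the following.

- **(N1)** The rows of each $W^\ell$ are linearly independent over $\mathbb Q$.
- **(N2)** Each unit below layer $L$ has a nonzero weight into the next layer, and $W_{oj}\ne0$ for each $j$ in layer $L$.

By Definition 1 and (T), almost every point of $\mathcal M$ is nondegenerate.

## Appendix B: First Difference

**Proof of Lemma 1.** By Definition 2, $w^+-w=QA^\top\gamma+O(r^2)$ for some $\gamma$. Since $w^+$ fits the data, $A(w^+-w)=(0,\,y'-f_w(X))+O(r^2)$. Solving for $\gamma$ gives (FD).

Under gradient flow, the residual $\rho$ obeys $\dot\rho=-AQA^\top\rho$. Near a compact subset of $\mathcal M_X$ we have $AQA^\top\succeq\mu I$ with $\mu>0$, so $|\rho(t)|\le e^{-\mu t}r$. For small $r$ the trajectory thus has length $O(r)$, stays in that neighborhood, and converges to an interpolant. Its displacement is $-\int QA^\top\rho\,dt$. Freezing $QA^\top$ at $w$ changes this by $O(r^2)$.

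For gradient descent with the stated step $\eta$, we have $\rho_{t+1}=(I-\eta AQA^\top)\rho_t+O(|\rho_t|^2)$. The residual decays geometrically, and the same argument applies.

Finally, some interpolant lies within $O(r)$ of $w$, because $A$ has full rank. A nearest one satisfies $w^+-w=Q(w)A(w^+)^\top\gamma$ with $\gamma=O(r)$, by Lagrange multipliers. ∎

**Lemma 2.** *Let $w(t)$ be a finite concatenation of integral curves of the $\pm Y_i$ in $\mathcal M_X$. Cut its pieces at times $t_k$ into $O(1/\delta)$ steps of duration at most $\delta$. Suppose the learner starts in $\mathcal M$ within $\delta^2$ of $w(0)$ and receives labels within $\delta^2$ of $f_{w(t_k)}(X)$. Then $\max_k|w_k-w(t_k)|=O(\delta)$.*

*Proof.* Put $E_k=|w_k-w(t_k)|$. While $w_k$ stays in a fixed compact neighborhood of the path, (FD) gives $E_{k+1}\le(1+C\delta)E_k+C\delta^2$. Hence $E_k=O(\delta)$, and for small $\delta$ the neighborhood is never left. ∎

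## Appendix C: Independence of the Hidden Units

We work with germs at $s=0$ of real meromorphic functions. A *differential field* is a subfield that contains $\mathbb R$ and is closed under $d/ds$. We need the Kolchin–Ostrowski criterion [15].

**(KO)** Let $\mathbb L$ be a differential field, and let $g_1,\dots,g_t$ be nonzero germs with $g_i'/g_i\in\mathbb L$. If they are algebraically dependent over $\mathbb L$, then $\prod_i g_i^{q_i}\in\mathbb L$ for some nonzero integer vector $q$.

To see this, take a shortest $\mathbb L$-linear relation among Laurent monomials in the $g_i$, and divide it by one of its terms. Differentiation gives a shorter relation, which must be trivial. So every remaining term is a nonzero constant.

**Lemma 3.** *Let $w(s),x(s)$ be analytic germs with coordinates in a differential field $\mathbb K$, and let $w(0)$ satisfy (N1). Put $e_v=\exp(c\,z_v(w(s),x(s)))$. Suppose that no nontrivial Laurent monomial in the first-layer $e_v$ lies in $\mathbb K$. Then the $e_v$ of all hidden units are algebraically independent over $\mathbb K$.*

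*Proof.* Let $\mathbb K_\ell$ be generated over $\mathbb K_0=\mathbb K$ by the $e_v$ in layers up to $\ell$. The preactivations $z^\ell$ of layer $\ell$ lie in $\mathbb K_{\ell-1}$, so each $\mathbb K_\ell$ is a differential field. We show by induction that the $e_v$ of layer $\ell$ are independent over $\mathbb K_{\ell-1}$. For $\ell=1$ this is (KO).

Let $\ell\ge2$, and suppose they are dependent. By (KO), $g=\exp(c\,q\cdot z^\ell)\in\mathbb K_{\ell-1}$ for some integer vector $q\ne0$. By (N1), some unit $j$ of layer $\ell-1$ has $(q^\top W^\ell)_j\neq0$.

Let $\mathbb L$ be generated over $\mathbb K_{\ell-2}$ by the other exponentials of layer $\ell-1$. It is a differential field, $\mathbb K_{\ell-1}=\mathbb L(e_j)$, and $e_j$ is transcendental over $\mathbb L$. In particular $z_j$ is not constant, so $z_j'\ne0$ and $p_1(z_j)\ne0$. We can write
$$q\cdot z^\ell=\alpha+\frac{\beta}{1+e_j},\qquad \alpha,\beta\in\mathbb L,\quad\beta\neq0 .$$
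Hence
$$\frac{g'}{cg}=\alpha'+\frac{\beta'}{1+e_j}-\frac{c\beta z_j'\,e_j}{(1+e_j)^2}.$$
As a rational function of $e_j$, the right side has a double pole at $-1$. But differentiation preserves $\mathbb L[e_j]$. Factoring the power of $1+e_j$ out of $g$ therefore shows that $g'/g$ has at most a simple pole there. This is a contradiction. ∎

**Lemma 4.** *In the setting of Lemma 3, let $V\in\mathbb K^P$ satisfy $V\cdot\nabla_wf_{w(s)}(x(s))=0$. Then $W_{oj}(V)=0$ for all $j$. If $w(0)$ also satisfies (N2), then $W_{vj}(V)=0$ and $u_v(V)\cdot\tilde x=0$ for all $v,j$.*

*Proof.* Let $\dot z_v=V\cdot\nabla_wz_v$. The chain rule gives
$$\dot z_v=u_v(V)\cdot\tilde x+\sum_j\Big(W_{vj}(V)\,\sigma(z_j)+W_{vj}(w)\,\dot z_j\,\sigma'(z_j)\Big).\tag{1}$$
Both $z_j$ and $\dot z_j$ lie in $\mathbb K(e_i:i<j)$. As rational functions of $e_j$ over this field, $\sigma(z_j)$ has a simple pole at $-1$ and $\sigma'(z_j)$ has a double pole there.

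Suppose $\dot z_v=0$. If some pair $(W_{vj}(V),\,W_{vj}(w)\dot z_j)$ is nonzero, take the largest such $j$. Its term in (1) has a pole at $e_j=-1$, and no other nonzero term involves $e_j$. This is impossible. So all these pairs vanish, and then $u_v(V)\cdot\tilde x=0$.

Since $\dot z_o=0$, this proves the first claim. Under (N2), it also gives $\dot z_j=0$ throughout layer $L$, then throughout layer $L-1$, and so on. Applying the previous paragraph to every unit proves the second claim. ∎

**Lemma 5.** *Let $w$ satisfy (N1), and let $V\in\mathbb R^P$ satisfy $V\cdot\nabla_wf_w(x)=0$ for all $x$. Then $W_{oj}(V)=0$ for all $j$. If $w$ is nondegenerate, then $V=0$.*

*Proof.* By (N1), we can choose $\xi$ with $q^\top W^1\xi\ne0$ for all integer $q\ne0$. Take $w(s)=w$, $x(s)=x_0+s\xi$ and $\mathbb K=\mathbb R(s)$. Each nontrivial first-layer monomial is a nonconstant exponential in $s$, so it is not in $\mathbb K$. Apply Lemma 4 for every $x_0$, and recall that the coefficients determine $V$. ∎

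## Appendix D: Rank of the Lie Algebra

**Lemma 6.** *Let $w\in\mathcal M$, and let $\psi$ be a linear form that is nonzero on $T_w\mathcal M$. Suppose that $w$ is nondegenerate, or that $w$ satisfies (N1) and $\psi=W_{oj}$. Then $\psi(G_x(w))\ne0$ for almost every $x$.*

*Proof.* Put $V=Q_R\nabla\psi$. Since $Q_R$ is positive semidefinite with range $T_w\mathcal M$, we have $\psi(V)>0$. By symmetry, $\psi(G_x(w))=V\cdot\nabla_wf_w(x)$. By Lemma 5, this analytic function of $x$ is not identically zero. ∎

Call $x'$ a *driver* at $w$ if $q^\top W^1(G_{x'}(w))\ne0$ for every nonzero integer vector $q$. By (T) and Lemma 6, almost every input is a driver at a given nondegenerate point. The next lemma is the main step.

**Lemma 7.** *Let $w\in\mathcal M$ be nondegenerate, and let $x'$ be a driver at $w$. For almost every $x$, the Lie algebra generated by $G_{x'}$ and $G_x$, evaluated at $w$, contains*
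$$Q_R\nabla W_{vj}\quad\text{and}\quad Q_R\nabla(u_v\cdot\tilde x)\qquad\text{for all }v,j,\text{ including }v=o.\tag{2}$$

*Proof.* Let $w(s)$ and $\Phi(s)$ be as in (F2) for the field $G_{x'}$ on $\Omega\times\mathbb R^m$. Let $\mathcal A$ be the $\mathbb R$-algebra generated by the entries of $w(s)$ and of $Q_R(w(s))\Phi(s)^{-\top}$, together with all their derivatives. Its fraction field $\mathbb K$ is a differential field. It is countably generated over $\mathbb R$ and does not depend on $x$.

*Step 1: almost every $x$ satisfies the hypothesis of Lemma 3.* Fix an integer vector $q\neq0$, and put $g_x(s)=\exp(c\,q\cdot z^1(w(s),x))$.

First, $g_x\notin\mathbb K$ for some $x$. Since $x'$ is a driver, some coordinate $\chi(s)$ of $q^\top W^1(w(s))$ is nonconstant. If every $g_x$ were in $\mathbb K$, taking ratios would give $e^{\tau\chi(s)}\in\mathbb K$ for all real $\tau$. Let $\tau$ range over a basis of $\mathbb R$ over $\mathbb Q$. These germs are algebraically independent over $\mathbb R$, because exponentials with distinct exponents are linearly independent on every interval. There are uncountably many, which is impossible in a countably generated field.

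Next, write $\mathcal A$ as an increasing union of finite-dimensional spaces $\mathcal A_r$. Then $g_x\in\mathbb K$ exactly when $g_x\mathcal A_r\cap\mathcal A_r\ne\{0\}$ for some $r$. For a basis $(b_i)$ of $\mathcal A_r$, this says that the germs $b_i$ and $g_xb_i$ are together linearly dependent. Equivalently, all maximal minors of their matrix of Taylor coefficients vanish.

These minors are analytic in $x$. By the previous paragraph, for each $r$ they are not all identically zero. By (F1), the set $\{x:g_x\in\mathbb K\}$ is null. Now take the union over $q$.

*Step 2: identification.* Fix $x$ outside this null set. Let $\zeta\in\mathbb R^P$ be orthogonal to the values at $w$ of the Lie algebra. By (F2),
$$0=\zeta^\top\Phi(s)^{-1}G_x(w(s))=V(s)\cdot\nabla_wf_{w(s)}(x),\qquad V(s)=Q_R(w(s))\Phi(s)^{-\top}\zeta .$$
Although $\zeta$ may depend on $x$, it is a real constant, so $V\in\mathbb K^P$. Lemma 4 gives $\psi(V)=0$ for $\psi=W_{vj}$ and for $\psi=u_v\cdot\tilde x$. At $s=0$ this reads $\zeta\cdot Q_R\nabla\psi=0$. Thus every such $\zeta$ is orthogonal to the vectors (2). ∎

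Suppose $\mathfrak g(w)$ contains the vectors (2) for $d+1$ inputs with linearly independent $\tilde x$. The corresponding linear forms span the dual of $\mathbb R^P$. Hence $\mathfrak g(w)=\operatorname{range}Q_R$, and $w\notin\Sigma$.

## Appendix E: Divergence under Small Drift

It remains to show that $\Sigma$ forms no barriers.

**Lemma 8.** *Let $n\ge d+4$. For almost every $X$, the set $\Sigma$ is nowhere dense, and $\mathcal T\setminus\Sigma$ is connected for every connected open $\mathcal T\subset\mathcal M$.*

*Proof.* Let $\pi:\Omega\times\mathbb R^m\to\mathcal M$ keep $\varphi$ and replace $a$ by the nearest vector that fits $R$. This is an analytic retraction.

Draw a countable set $S$ of independent points from a positive density on $\Omega\times\mathbb R^m$. An *arc* is the image under $\pi$ of a segment that joins two points of $S$ inside $\Omega\times\mathbb R^m$. By Definition 1, (N1) and the first part of (N2) fail only on countably many subspaces of codimension at least two. Random segments avoid these subspaces. We can therefore fix $S$, independently of $X$, so that:

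- $S$ is dense;
- (N1) and the first part of (N2) hold along every arc;
- the endpoints of every arc are nondegenerate.

Fix an arc $w(t)$, $0\le t\le1$. By (F1), it is nondegenerate outside a finite set $Z$ of times. We show that it misses $\Sigma$ for almost every $X$. The set of $X$ for which it meets $\Sigma$ is closed, so by Fubini's theorem we may choose the inputs one after another, each outside a null set.

*Drivers.* Choose $x_1$ to be a driver at $w(0)$. By (F1), applied for each $q$, it is a driver at $w(t)$ for all but countably many $t$. Choose $x_2$ to be a driver at each of those times outside $Z$. Now every $t\notin Z$ has a driver.

*Probes.* For $i\ge3$, let $\mathfrak g_i$ be generated by $G_1,G_2,G_i$. Say that $x_i$ *succeeds* at $t$ if $\mathfrak g_i(w(t))$ contains the vectors (2) with $x=x_i$. By Lemma 7, almost every $x_i$ succeeds on any prescribed countable set of times outside $Z$.

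Success on a dense set implies success at all but finitely many times. To see this, choose brackets that form a basis of $\mathfrak g_i(w(t))$ at a time of maximal dimension. They form a basis at all but finitely many times. Their exterior product with each vector in (2) is analytic in $t$ and vanishes on a dense set, so it vanishes identically.

Choose $x_3,\dots,x_{d+4}$ in turn. Require each to succeed on a countable dense set, and at the finitely many times outside $Z$ where an earlier probe fails. At each $t\notin Z$, at most one of these $d+2$ probes then fails. We may also assume that any $d+1$ of the $\tilde x_i$ are linearly independent. Thus $w(t)\notin\Sigma$ for $t\notin Z$.

*Times in $Z$.* By (T) and Lemma 6, we may also require $W_{oj}(G_1(w(t)))\neq0$ for all $t\in Z$ and all $j$ in layer $L$. Along the integral curve of $G_1$ from such a $w(t)$, each of the countably many conditions in (N1) and (N2) fails only at isolated times. So the curve contains a nondegenerate point $w'$, which we choose using only $x_1$. Require also that $x_2$ be a driver at $w'$ and that the probes satisfy Lemma 7 there. Then $w'\notin\Sigma$, and invariance gives $w(t)\notin\Sigma$.

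There are countably many arcs, so for almost every $X$ they all miss $\Sigma$. Their union is dense, so the closed set $\Sigma$ is nowhere dense.

Given two points of $\mathcal T\setminus\Sigma$, join them by a path in $\mathcal T$. Approximate it by a polygon in the open set $\pi^{-1}(\mathcal T)$, with the same endpoints and with all other vertices in $S$. Make the first and last segments so short that their images miss $\Sigma$. The image of this polygon joins the two points in $\mathcal T\setminus\Sigma$. ∎

**Proof of Theorem 1.** Take $X$ as in Lemma 8. The set $\Sigma$ is the common zero set of a family of analytic minors and is nowhere dense, so it is null.

Near a point of $\mathcal I_y$, following $Y_1,\dots,Y_n$ for times $t_1,\dots,t_n$ from $\xi\in\mathcal I_y$ gives local coordinates
$$(\xi,t)\in\mathcal I_y\times\mathbb R^n,\qquad f_w(X)=y+t .\tag{3}$$
By invariance, $\Sigma$ is a product in these coordinates. Hence it is null in $\mathcal I_y$.

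Let $\mathcal T$ be the component of $\{w\in\mathcal M_X:|f_w(X)-y|<\varepsilon\}$ that contains $w_0$ and $w_*$. By Lemma 8, $\mathcal T\setminus\Sigma$ is connected, and the $Y_i$ are bracket generating there. By (F3), a concatenation $w(t)$ of integral curves of the $\pm Y_i$ joins $w_0$ to $w_*$ inside it.

The labels $f_{w(t)}(X)$ move at unit speed, stay within $\varepsilon$ of $y$, and begin and end at $y$. Sampling them as in Lemma 2 gives the required drift. ∎

**Proof of Corollary 1.** For distinct vectors $g_1,\dots,g_M$, the functions $\omega\mapsto\sigma(\omega\cdot\tilde g_i)$ are linearly independent. Indeed, $\sigma$ is not a polynomial, so a linear relation gives $\sum_i\gamma_i\tilde g_i^{\otimes r}=0$ for arbitrarily large $r$. The $\tilde g_i$ are pairwise non-parallel, so $\gamma=0$. Hence, if a unit's incoming weights and bias have a density, its vector of activations almost surely avoids any given proper subspace of $\mathbb R^M$.

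Let $\Omega'\subset\Omega$ be the open set on which the $N$ feature vectors are independent. We claim that it is dense and connected. Draw $\varphi(0)$ and $\varphi(1)$ independently and uniformly from any two boxes, and let $\varphi(t)$ be the segment between them. It suffices to show that this segment almost surely lies in $\Omega'$. We reveal the units one at a time, and all statements below hold almost surely.

Suppose that two inputs have distinct representations in some layer for every $t$. The first unit of the next layer separates them at $t=0$, hence at all but finitely many times. The second unit separates them at those times. By induction, the inputs have distinct representations in layer $L-1$ for every $t$.

After $j$ units of layer $L$ have been revealed, the feature matrix has rank $\min(j,N)$ at $t=0$ and at all but finitely many other times. At the exceptional times its rank is at least $\min(j-1,N)$. This follows by induction, since each new column raises a rank below $N$ at $t=0$ and at each exceptional time.

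Thus $N+1$ columns give rank $N$ for every $t$. The same argument applies to the replayed inputs with any one column deleted, because $m-1\ge|R|+1$. This gives $\varphi(t)\in\Omega$, and proves the claim.

The interpolants with $\varphi\in\Omega'$ form an affine bundle over $\Omega'$. They therefore lie in one component of $\mathcal I_y$, which contains $w_0$. They are dense among the interpolants with independent features, and remain dense after $\Sigma$ is removed. Theorem 1 now gives part 1.

If $m\ge N+b$, the argument at $t=0$ shows that almost every $\varphi$ has independent features on all $N+b$ inputs. We can then choose $a$ to fit arbitrary values on them, which gives part 2. Part 3 is the case $b=1$. ∎

## Appendix F: Periodic and Random Drift

**Proof of Theorem 2.** Suppose all the brackets $[Y_i,Y_j]$ vanished on a set of positive measure. By (F1), they would vanish on a component of $\mathcal M_X$. There we would have $\dim\mathfrak g(w)=n<\dim\mathcal M$, provided $P>N$, and this contradicts Lemma 8. (We understand Theorem 2 in this overparameterized case. If $P=N$, the set $\mathcal I_y$ is discrete and there is no direction in which to drift.)

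Put $Y_\alpha=\sum_i\alpha_iY_i$ and $H=[Y_\alpha,Y_\beta]$. For almost every $(\alpha,\beta,w_0)$, the point $w_0$ is nondegenerate and $H(w_0)\neq0$. By Lemma 5, $\kappa=H(w_0)\cdot\nabla_wf_{w_0}(x)$ is nonzero for almost every $x$.

Following $Y_\alpha,Y_\beta,-Y_\alpha,-Y_\beta$ for time $\varepsilon$ each sends $w$ to $w+\varepsilon^2H(w)+O(\varepsilon^3)$. By (FD), the learner adds $O(1/\varepsilon)$ errors of size $O(\varepsilon^4)$. One round is thus an Euler step of size $\varepsilon^2$ for $H$, with error $O(\varepsilon^3)$. After $\lfloor\tau/\varepsilon^2\rfloor$ rounds, the weights are within $O(\varepsilon)$ of the time-$\tau$ flow of $H$. Expanding in $\tau$ proves the first claim.

For the converse, use the coordinates (3). The $\xi$-component of each $Y_i$ vanishes at $t=0$, so it is $O(\varepsilon)$ during the drift. Each label step is shorter than $2\varepsilon$, so (FD) changes $\xi$ by $O(\varepsilon|y_{k+1}-y_k|)$. For small $\varepsilon$ and $\varepsilon\Lambda$, the weights therefore stay in the chart. Summing over $k$, and using $t=0$ at the end, gives the bound. ∎

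**Proof of Theorem 3.** Fix a nonempty open set $O\subset\mathcal T$ and a point $w\in\mathcal T\setminus\Sigma$. By Lemma 8 and (F3), integral curves of the $\pm Y_i$ join $w$ to a point of $O$ within $\mathcal T$.

Apply Lemma 2 with a step much smaller than $\delta$. We obtain a neighborhood $U_w$ of $w$ and a finite sequence of small balls of labels. From any point of $U_w$, any labels chosen in these balls lead into $O$. By the density assumption, every visit to $U_w$ is followed by a visit to $O$ with conditional probability at least some $p_w>0$.

By Lévy's zero–one law, infinitely many visits to $U_w$ almost surely imply infinitely many visits to $O$. Cover $\mathcal T\setminus\Sigma$ by countably many sets $U_w$, and let $O$ range over a countable base of $\mathcal T$. Almost surely, if $(w_k)$ has one limit point in $\mathcal T\setminus\Sigma$, then every point of $\mathcal T$ is a limit point. If it has none, the second alternative holds. ∎
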